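# ON ONE-PASS PIVOTING UNDER TWO-SIDED SPECTRAL BOUNDS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Cirinà's estimate of the penalty parameter in multiplier methods selects $m$ columns of the $m\times n$ constraint Jacobian $G$ in one pass: each column is kept or discarded before the next is read. We ask how well conditioned the selected matrix $C$ can be made if one knows only that $\Gamma_0\preceq GG^T\preceq\Gamma_1$, where $0\prec\Gamma_0\prec\Gamma_1$. For deterministic rules and $n\ge 2m-1$, the best worst-case value of $\operatorname{tr}((\Gamma_1-\Gamma_0)(CC^T)^{-1})$ lies between $(n-2m+2)(D-1)$ and $(n-m+1)(D-1)$, where $D=\det\Gamma_1/\det\Gamma_0$. For singular values in a fixed interval $[1,\kappa]$, $\kappa>1$, the best guarantee on $\|C^{-1}\|$ has order $\sqrt n\,\kappa^m$ when $n\ge3m$. When $n=m+1$ the base of the exponential is $(\kappa+\kappa^{-1})/2$ instead. For $n\ge2m$, randomization does not remove the exponential growth. We also treat surplus columns, and obtain a global estimate of the type conjectured by Cirinà after changing his selection rule.

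## 1. INTRODUCTION

Consider the minimization of $f(x)$ subject to $g(x)=0$, with $g:R^n\to R^m$, by means of the augmented Lagrangian

$$L(x,y,r)=f(x)+(y,g(x))+\frac r2\|g(x)\|^2 .$$

At a feasible point its Hessian has the form $Q_r=Q+rG^TG$, where $G=dg(x)$. If $G$ has rank $m$ and $Q$ is positive definite on the kernel $N(G)$, then $Q_r$ is positive definite for large $r$. Cirinà [3] estimates a threshold $r^*$ by applying Gershgorin's theorem to a block of $BQ_rB^T$, where

$$(1.1)\qquad B=[G^T\,|\,e_{j_1},\dots,e_{j_{n-m}}]^{-1}.$$

The indices $j_i$ belong to those columns of $G$ that depend linearly on their predecessors. He conjectures a similar estimate for bounded families $G(x)$ of uniformly full rank, and identifies the uniform boundedness of $B(x)$ as the main obstacle.

Let $C$ consist of the other $m$ columns of $G$. As we check in section 4,

$$(1.2)\qquad \|C^{-1}\|\le\|B\|\le(1+\|G\|^2)^{1/2}\|C^{-1}\| .$$

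The selection in [3] never looks ahead and never revises a decision. Our question is: *what is the best uniform bound on $C^{-1}$ attainable by any selection with these two properties?*

Without this restriction, some choice of columns satisfies

$$(1.3)\qquad \|C^{-1}\|_F^2\le(n-m+1)\operatorname{tr}(GG^T)^{-1};$$

see de Hoog and Mattheij [6], Avron and Boutsidis [1] and, for recent algorithms, [5,10]. Volume sampling gives (1.3) on average [1]. If $GG^T$ is known exactly, volume sampling can be performed one column at a time; see Poulson [11]. The difficulty therefore lies in knowing only bounds for $GG^T$, which is the situation in the conjecture.

Fixed-order selection with a tolerance is familiar from sparse least squares (Heath [8]), but controlling the pivots does not prevent exponential growth of the inverse (Kahan [9]). The online sampling methods of Cohen, Musco and Pachocki [4] and Braverman et al. [2] keep more vectors than a basis. We know of no published determination of the optimal bound in our problem.

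In section 2 we determine it, for deterministic rules and $n\ge2m-1$, up to the factor $(n-m+1)/(n-2m+2)$. Section 3 treats the case $n=m+1$, randomized rules, and surplus columns. Section 4 returns to $r^*$ and gives some numerical values.

## 2. THE OPTIMAL BOUND

We first make the problem precise. Norms without subscript are Euclidean or spectral, and $\preceq$ is the positive semidefinite order. Let $\mathcal G(\Gamma_0,\Gamma_1)$ be the class of real $m\times n$ matrices $G=[v_1,\dots,v_n]$ such that

$$\Gamma_0\preceq GG^T\preceq\Gamma_1 .$$

A *one-pass rule* knows $m,n,\Gamma_0,\Gamma_1$, and keeps or discards $v_i$ on the basis of $v_1,\dots,v_i$. Rules are deterministic unless otherwise stated. A rule *succeeds* on $G$ if the matrix $C$ of kept columns is square and nonsingular.

**Theorem 2.1 (Determinant ratio)**

Let $n\ge m\ge1$ and $0\prec\Gamma_0\prec\Gamma_1$. Put $\Delta=\Gamma_1-\Gamma_0$ and $D=\det\Gamma_1/\det\Gamma_0$. Then

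(i) there is a one-pass rule that succeeds on every $G\in\mathcal G(\Gamma_0,\Gamma_1)$, with
$$\operatorname{tr}\big(\Delta(CC^T)^{-1}\big)\le(n-m+1)(D-1);$$

(ii) if $n\ge2m-1$, every one-pass rule that succeeds on the whole class has an input in the class for which
$$\operatorname{tr}\big(\Delta(CC^T)^{-1}\big)\ge(n-2m+2)(D-1).$$

**Remark 2.2.** The rule in (i) takes $O(m^3)$ exact arithmetic operations per column and $O(m^2)$ storage. It is modelled on the derandomization of volume sampling by conditional expectations; cf. [1,7]. Those expectations are unavailable here, and we replace them by a difference of determinants taken at the two ends of the interval $[\Gamma_0,\Gamma_1]$.

**Proof of theorem 2.1 (i).**

Suppose $k$ columns have been kept and $\ell$ discarded. The *state* consists of the $m\times k$ matrix $C$ of kept columns, the sum $S$ of $vv^T$ over all columns read, and $\nu=n-m+1-\ell$. Put $W=N(C^T)$ and, for $i=0,1$,

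$$Z_i(t)=\det\begin{bmatrix}\Gamma_i-S&C\\-C^T&tI_k\end{bmatrix},\qquad d_i=Z_i(0),$$

$$H=Z_1'(0)-Z_0'(0)+\nu(d_1-d_0).$$

Superscripts $+$ and $-$ refer to the states obtained by keeping and by discarding the next column $v$. For $t\ne0$ and $T=\Gamma_i-S+CC^T/t$ we have

$$Z_i=t^k\det T,\quad Z_i^+=t^{k+1}\det\big(T+(t^{-1}-1)vv^T\big),\quad Z_i^-=t^k\det(T-vv^T).$$

Since $\det(T+hvv^T)$ is affine in $h$,

$$(2.1)\qquad Z_i(t)=Z_i^+(t)+(1-t)Z_i^-(t).$$

This is a polynomial identity. Evaluating and differentiating at $0$, and using $\nu^+=\nu$, $\nu^-=\nu-1$, we obtain

$$(2.2)\qquad d_i=d_i^++d_i^-,\qquad H=H^++H^- .$$

Call a state *admissible* if $C$ has rank $k$, $\Gamma_0-S$ is positive definite on $W$, $S\preceq\Gamma_1$, and $\nu\ge0$. In such a state

$$d_i=\det(C^TC)\,\det\big((\Gamma_i-S)|_W\big),$$

where the restricted form is written in an orthonormal basis and an empty determinant equals $1$. Hence $d_1\ge d_0>0$.

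The quotient $Z_i'(0)/d_i$ is the trace of the lower right block of the inverse of the bordered matrix at $t=0$. By the Lagrange equations it equals

$$\tau_i=\sum_{j=1}^k\min\{x^T(\Gamma_i-S)x:\ C^Tx=e_j\}.$$

Clearly $\tau_1\ge\tau_0$ and $\tau_1\ge0$. Thus in every admissible state

$$(2.3)\qquad H=(d_1-d_0)(\nu+\tau_1)+d_0(\tau_1-\tau_0)\ge0 .$$

Put $\Phi=H/d_0$. We claim that if the state is admissible, $\nu\ge1$ and $S+vv^T\preceq\Gamma_1$, then one of the two successors is admissible and has no larger $\Phi$.

Let $v_W$ be the projection of $v$ on $W$, and put

$$\lambda=v_W^T\big((\Gamma_0-S)|_W\big)^{-1}v_W\ge0 .$$

Then $d_0^-=(1-\lambda)d_0$ and $d_0^+=\lambda d_0$. Discarding is admissible exactly when $\lambda<1$. Keeping is admissible exactly when $\lambda>0$, because it does not alter the form on $W\cap v^\perp$. There are three cases.

(a) If $0<\lambda<1$, then (2.2) gives $\Phi=\lambda\Phi^++(1-\lambda)\Phi^-$.

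(b) If $\lambda=0$, then $v=Cb$ for some $b$. Discarding leaves $d_0,d_1$ unchanged and lowers both $\tau_i$ by $\|b\|^2$. Hence
$$H^-=H-(d_1-d_0)(1+\|b\|^2)\le H .$$

(c) If $\lambda\ge1$, replace $v$ by $\sqrt h\,v$, $0\le h\le1$. The functions $H^-(h)$ and $H^+(h)=H-H^-(h)$ are affine. By (2.3), $H^-(h)\ge0$ for $h<1/\lambda$, so $H^+(1/\lambda)\le H$. By (b), $H^+(0)=d_1-d_0\ge0$. Therefore
$$H^+(1)=\lambda H^+(1/\lambda)-(\lambda-1)H^+(0)\le\lambda H,$$
that is, $\Phi^+\le\Phi$.

This proves the claim. The rule is: *pass to an admissible successor with least $\Phi$*.

The initial state is admissible, with $\Phi=(n-m+1)(D-1)$. In any admissible state reached on an input from the class, the unread columns contribute $GG^T-S\succeq\Gamma_0-S$, which is positive definite on $W$. Their number $n-k-\ell$ is therefore at least $m-k$. This shows that $\nu\ge1$, so the rule can always proceed, and that $k=m$ at the end. At the end $W=0$ and $d_1=d_0$, so

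$$\Phi=\tau_1-\tau_0=\operatorname{tr}(\Delta(CC^T)^{-1}).$$

Part (i) follows.

**Proof of theorem 2.1 (ii).**

Multiplying $G$ on the left by a fixed invertible matrix, we may suppose that $\Gamma_0=I$ and $\Gamma_1=\operatorname{diag}(q_1,\dots,q_m)$, with $q_i>1$. This changes neither $D$ nor the trace. We construct the input column by column, following the decisions of the rule. We identify $R^k$ with the span of $e_1,\dots,e_k$.

During *stage* $k$, $0\le k<m$, the rule has kept exactly $k$ columns and they span $R^k$. All columns read lie in $R^{k+1}$, and on this space

$$F=\operatorname{diag}(q_1,\dots,q_k,1)-S=\begin{bmatrix}F_0&b\\b^T&\varphi\end{bmatrix}\succeq0,\qquad\varphi>0 .$$

Regard $A=CC^T$ as a $k\times k$ matrix, let $\Delta_k$ be the leading $k\times k$ block of $\Delta$, and put

$$\xi=\operatorname{tr}(A^{-1}\Delta_k),\quad\tau=\operatorname{tr}(A^{-1}F_0),\quad\delta=q_{k+1}-1,\quad\theta=q_{k+2}\cdots q_m,\quad e=e_{k+1}.$$

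We now use a counter $\nu\ge1$ with initial value $\nu_0=n-2m+2$. Define

$$E(F,\nu)=\varphi\xi+\big((\theta-1)\varphi+\theta\delta\big)(\nu+\tau)-(\theta-1)b^TA^{-1}b,\qquad\Psi=E/\varphi .$$

Each stage will begin with $b=0$ and $\varphi=1$, hence with

$$(2.4)\qquad\Psi=\xi+(q_{k+1}\cdots q_m-1)(\nu+\tau).$$

In particular $\Psi=\nu_0(D-1)$ at the outset.

*The effect of one column.* Let $v=a(z,1)$, with $a>0$, $z\in R^k$ and $vv^T\preceq F$. If $v$ is kept, the new $A$ has inverse

$$(2.5)\qquad\begin{bmatrix}A^{-1}&-A^{-1}z\\-z^TA^{-1}&\omega\end{bmatrix},\qquad\omega=z^TA^{-1}z+a^{-2},$$

and the new $F_0$ is $F-vv^T+\delta ee^T$. With the counter unchanged, (2.4) gives the new value

$$\Psi^+(v)=\xi+\theta\delta\omega+(\theta-1)\big(\nu+\tau-1-2z^TA^{-1}b+\varphi\omega\big).$$

For $k=m-1$ this is the final trace. For every $k$ it is at least the new $\xi$, and so $\Psi^+(v)\ge\delta/a^2$.

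Replacing $F$ by $F-vv^T$ changes $\varphi,b,\tau$ into $\varphi-a^2$, $b-a^2z$, $\tau-a^2z^TA^{-1}z$. Substitution in $E$ gives

$$(2.6)\qquad E(F,\nu)=a^2\Psi^+(v)+E(F-vv^T,\nu-1).$$

*The choice of the column.* Put $w_1=Fe/\sqrt\varphi$. The matrix $F-w_1w_1^T$ is positive semidefinite, annihilates $e$, and has rank one less than $F$. For $v=w_1$ the last term of (2.6) is $\theta\delta(\nu-1+\tau^-)$, where $\tau^-\ge0$ is the new $\tau$. Hence $\Psi^+(w_1)\le\Psi$, with equality if $\nu=\operatorname{rank}F=1$.

If $\operatorname{rank}F\ge2$, let $w_2w_2^T$ be a nonzero term of a spectral decomposition of $F-w_1w_1^T$. Otherwise put $w_2=0$. Consider

$$v(s)=w_1\cos s+w_2\sin s,\qquad0\le s<\pi/2 .$$

Then $F-v(s)v(s)^T\succeq0$. Its rank is $\operatorname{rank}F-1$ if $\operatorname{rank}F\ge2$ or $s=0$. The last coordinate of $v(s)$ is $a=\sqrt\varphi\cos s$, so $\Psi^+(v(s))\to\infty$ as $s\to\pi/2$. We can therefore choose $s$ with $\Psi^+(v(s))=\Psi$, taking $s=0$ when $\nu=\operatorname{rank}F=1$. Present $v=v(s)$.

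- If $v$ is kept, pass to the next stage, or stop if $k=m-1$. The value of $\Psi$ is unchanged.
- If $v$ is discarded and $s>0$, remain in stage $k$ and replace $\nu$ by $\max(\nu-1,1)$. By (2.6), the counter $\nu-1$ would leave $\Psi$ unchanged. Since $\Psi$ increases with $\nu$, it does not decrease.
- If $v$ is discarded and $s=0$, stop.

*The number of columns.* Let

$$\chi=(\text{number of columns read})+\operatorname{rank}F+2(m-1-k).$$

Up to and including the first moment when $\nu=1$, the number of columns read is $k+\nu_0-\nu$. As $\operatorname{rank}F\le k+1$, we then have $\chi\le n+1-\nu$. Presenting a column raises $\chi$ by at most one, and leaves it unchanged once $\nu=1$, since the rank then drops. A change of stage raises the rank by at most two, and so does not raise $\chi$. Thus $\chi\le n$ throughout, including just after the last column is subtracted from $F$.

The construction therefore stops, in some stage $k$. There is room to append columns that decompose the remaining $F$, then $e_{k+2},\dots,e_m$, and then zeros up to a total of $n$. The resulting matrix satisfies

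$$(2.7)\qquad GG^T=\operatorname{diag}(q_1,\dots,q_k,1,\dots,1),\qquad k\le m-1,$$

and belongs to the class.

If we stopped on a discard, all kept and all appended columns are orthogonal to $e_{k+1}$, and the rule fails. Hence we stopped with $m$ columns kept, and the final trace is at least $\nu_0(D-1)$. This proves the theorem.

From now on $0<\alpha<\beta$, $\mathcal G=\mathcal G(\alpha I,\beta I)$, and

$$\kappa=\sqrt{\beta/\alpha},\qquad\sigma=\alpha^{-1}(1+\kappa^2+\dots+\kappa^{2m-2}).$$

**Corollary 2.3**

Let $n\ge2m-1$. Taking infima over the one-pass rules that succeed on all of $\mathcal G$, we have

$$(n-2m+2)\,\sigma\le\inf\sup_{G\in\mathcal G}\|C^{-1}\|_F^2\le(n-m+1)\,\sigma,$$

$$(n-2m+2)\,\kappa^{2m-2}/\alpha\le\inf\sup_{G\in\mathcal G}\|C^{-1}\|^2\le(n-m+1)\,\sigma .$$

The upper bounds hold for all $n\ge m$.

**Proof**

Since $(D-1)/(\beta-\alpha)=\sigma$, only the second lower bound needs an argument. Scale so that $\alpha=1$. Run the preceding construction with $q_1=\dots=q_{m-1}=\kappa^2$ and any $q_m>1$. By (2.7) it produces a matrix in $\mathcal G$, whatever $q_m$ is. For this matrix

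$$\|C^{-1}\|^2\sum_{i=1}^m(q_i-1)\ge(n-2m+2)(\kappa^{2m-2}q_m-1).$$

Now let $q_m\to\infty$.

## 3. THREE VARIANTS

In theorems 3.1 and 3.2 we normalize so that $\alpha=1-\rho$ and $\beta=1+\rho$, with $0<\rho<1$. Then $G\in\mathcal G$ means $\|GG^T-I\|\le\rho$. Put

$$K=(1-\rho^2)^{-1/2}=(\kappa+\kappa^{-1})/2 .$$

Thus $1<K<\kappa$, and $K^2$ is the constant of Kantorovich's inequality. The first variant shows that some condition on $n$ is needed in theorem 2.1 (ii).

**Theorem 3.1 (One redundant column)**

(i) If $n\ge m+1$, there is a $G\in\mathcal G$ on which every one-pass rule that succeeds on all of $\mathcal G$ gives $\|C^{-1}\|=K^m$.

(ii) If $n=m+1$, some one-pass rule succeeds on all of $\mathcal G$ with $\|C^{-1}\|\le c\,mK^m$, where $c$ depends only on $\kappa$.

**Proof**

(i) Let $\psi=\arcsin\rho$ and $z_0=0$, and define

$$(3.1)\qquad v_j=z_{j-1}\sin\psi+e_j\cos\psi,\qquad z_j=z_{j-1}\cos\psi-e_j\sin\psi .$$

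Then $z_j\in R^j$, $\|z_j\|\le1$, and by induction $\sum_{i\le j}v_iv_i^T+z_jz_j^T$ is the identity of $R^j$. Consider the following matrices, padded with zero columns:

$$G_j=[v_1,\dots,v_j,z_{j-1},e_{j+1},\dots,e_m],\qquad G_*=[v_1,\dots,v_m,z_m].$$

We have $G_*G_*^T=I$, while $G_jG_j^T-I$ equals

$$(3.2)\qquad R_j=v_jv_j^T-e_je_j^T=\sin\psi\;[z_{j-1},e_j]\begin{bmatrix}\sin\psi&\cos\psi\\\cos\psi&-\sin\psi\end{bmatrix}[z_{j-1},e_j]^T .$$

Since $\|R_j\|\le\rho$, all these matrices lie in $\mathcal G$.

In $G_j$ only $v_j$ has a nonzero $j$-th coordinate, so it must be kept. As $G_j$ and $G_*$ share their first $j$ columns, on $G_*$ the rule returns $C=[v_1,\dots,v_m]$. From $CC^T=I-z_mz_m^T$ and $\det C=\cos^m\psi$ we get $\|C^{-1}\|=K^m$.

(ii) Put $\varepsilon=(1-\rho)/(2m)$, $\rho_1=\rho+\varepsilon$ and $K_1=(1-\rho_1^2)^{-1/2}$. Let $W$ again be the orthogonal complement of the columns kept so far. Discard the first column $v$ for which

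$$(3.3)\qquad\|(I-vv^T)x\|\ge\rho_1\|x\|,\quad\text{all }x\in W,$$

and keep all the others.

If (3.3) fails for a column $v$, some unit $x\in W$ satisfies $\|x-(v,x)v\|<\rho_1$. Then $\|v\|^2>1-\rho_1$. Also $x$ lies within distance $\rho_1$ of the line through $v$, so $\|v_W\|\ge\|v\|/K_1$. In particular the columns kept before the discard are independent. Since (3.3) holds when $W=0$, a discard does occur.

Let $\xi$ be the squared Frobenius norm of the pseudoinverse of the kept columns. By (2.5), each step before the discard replaces $\xi$ by at most $K_1^2(\xi+(1-\rho_1)^{-1})$. Since $K_1^{2m}\le2K^{2m}$, at the moment of the discard

$$\xi\le\frac{4K^{2m}}{\rho^2(1-\rho)} .$$

Fix $W,\xi,v$ at that moment. The final matrix satisfies $CC^T=GG^T-vv^T$, so $\|CC^Tx\|\ge\varepsilon\|x\|$ on $W$ by (3.3). Write an arbitrary vector as $x=x_W+x'$ with $x'\perp W$. Then $\|x'\|\le\sqrt\xi\,\|C^Tx\|$ and, as $\|C\|^2\le2$,

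$$\varepsilon\|x_W\|\le\|CC^Tx\|+2\|x'\|\le(\sqrt2+2\sqrt\xi)\|C^Tx\| .$$

These two inequalities give (ii).

Next we allow the rule to use random choices, and even to fail. The input is fixed before the random choices are made.

**Theorem 3.2 (Randomized rules)**

For $\kappa>1$ and $0<\eta<1$ there are $c>0$ and $m_0$ with the following property. If $m\ge m_0$ and $n\ge2m$, then for every randomized one-pass rule there is a $G\in\mathcal G$ such that

$$\operatorname{Prob}\{\text{the rule succeeds and }\|C^{-1}\|\le e^{cm}\}\le\eta .$$

**Proof**

By averaging (Yao [12]), it suffices to find a distribution on $\mathcal G$ for which the inequality holds for every deterministic rule. Let $\psi=\arcsin(\rho/7)$, and choose $0<\varepsilon<1$ so that

$$2\gamma:=-(1-\varepsilon)\log\cos\psi-\varepsilon\log2>0 .$$

We first construct a block with $d$ rows. Mark each of the indices $1,\dots,d$ independently with probability $\varepsilon$. At step $j$ present the column $v_j$ of (3.1). If $j$ is unmarked, define $z_j$ by (3.1). If $j$ is marked, put $z_j=z_{j-1}/2$ and, for $j>1$, present the further column $(\sqrt3/2)z_{j-1}$. End with the column $z_d$. There are at most $2d$ columns, and $\|z_j\|\le1$ throughout.

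Telescoping gives $GG^T-I=\sum R_j$, the sum being over the marked indices. Let $Y$ have the columns $z_{j-1}$, $j$ marked. If $i<j$ are marked and are $h$ places apart in the list of marked indices, the projection of $z_{j-1}$ on $R^{i-1}$ is $z_{i-1}$ times a number in $[0,2^{-h}]$. The absolute row sums of $Y^TY$ are therefore at most $3$. By (3.2),

$$\|GG^T-I\|\le3\sin^2\psi+2\sqrt3\sin\psi\le\rho .$$

If $j$ is marked, $v_j$ is the only column with a nonzero $j$-th coordinate. The decision on $v_j$ depends only on earlier marks. Hence the probability that the rule discards some $v_j$ and still keeps a basis is at most $1-\varepsilon$, as one sees by conditioning on the first such $j$.

Otherwise a successful rule has $C=[v_1,\dots,v_d]$. Put $\lambda_j=1/2$ for marked $j$ and $\lambda_j=1/\cos\psi$ for unmarked $j$. For large $d$, the law of large numbers gives

$$(3.4)\qquad\sin\psi\cos\psi\prod_{j=1}^d\lambda_j>e^{\gamma d}$$

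with probability at least $1-\varepsilon/2$.

When (3.4) holds there is a first unmarked index $i$. Define $x$ by $x_i=1$ and $(v_j,x)=0$ for $j\ne i$. Then $\|C^Tx\|=\cos\psi$ and $(z_i,x)=-\sin\psi$. For $j>i$ we have $x_j=-(z_{j-1},x)\tan\psi$, and so $(z_j,x)=\lambda_j(z_{j-1},x)$. Consequently

$$\|C^{-1}\|\ge\|x\|\ge|(z_d,x)|>e^{\gamma d}.$$

Thus a basis with $\|C^{-1}\|\le e^{\gamma d}$ is obtained with probability at most $1-\varepsilon/2$.

Finally choose $l$ with $(1-\varepsilon/2)^l\le\eta$. Present in succession $l$ independent diagonal blocks, with at least $\lfloor m/l\rfloor$ rows each and $m$ rows in all, and pad with zero columns. The estimate for each block holds conditionally on the earlier ones. The theorem follows with $c=\gamma/(2l)$.

Keeping a few more columns, on the other hand, divides the exponent.

**Theorem 3.3 (Surplus columns)**

Let $n\ge2m$ and let $s$ be an integer with $1\le s\le m/2$. Taking the infimum over one-pass rules that keep, for every $G\in\mathcal G$, at most $m+s-1$ columns spanning $R^m$, we have

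$$\Big(\frac{n-2m}s+1\Big)\frac{\kappa^{2m/s-4}}\alpha\le\inf\sup_{G\in\mathcal G}\|(CC^T)^{-1}\|\le\frac{17mn}{s^2}\,\frac{\kappa^{2m/s}}\alpha .$$

**Proof**

Put $\mu=17\kappa^{2m/s}$, $t_1=s/n$, $t_0=t_1/\mu$ and $\alpha'=\alpha(1-s/m)$. With $C,S,k,\ell$ as in section 2, let

$$T_0=\alpha'I-S+CC^T/t_0,\qquad T_1=\beta I-S+CC^T/t_1,\qquad\zeta_i=t_i^k(1-t_i)^\ell\det T_i .$$

As in (2.1), $\zeta_i=\zeta_i^++\zeta_i^-$. Also $\zeta_1^\pm\ge0$.

Suppose $T_0\succ0$. Keeping the next column preserves this property, and so does discarding it if $\zeta_0^->0$. In that case one of the two successors has no larger ratio $\zeta_1/\zeta_0$. If $\zeta_0^-\le0$, keeping does not increase the ratio. So there is a rule that maintains $T_0\succ0$ and $\zeta_1/\zeta_0\le(\beta/\alpha')^m$.

Since $T_0\preceq\mu T_1$, the ratio is at least $\mu^{k-m}(1-t_1)^n$. Using $(1-x)^{-1}\le4^x$ on $[0,1/2]$, we find

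$$\mu^{k-m}\le16^s\kappa^{2m}<\mu^s,$$

so $k\le m+s-1$. At the end $S\succeq\alpha I$, and $T_0\succ0$ gives $CC^T\succ t_0\alpha(s/m)I$. This is the upper bound.

For the lower bound let $d=\lfloor m/s\rfloor$. Carry out the construction of corollary 2.3 successively in $s$ diagonal blocks, each with $d$ rows and $d+\lfloor(n-m)/s\rfloor$ columns. Append $\sqrt\alpha\,e_j$ for each remaining coordinate, and then zeros. In some block the rule keeps exactly $d$ columns. The supremum is therefore at least

$$\big(\lfloor(n-m)/s\rfloor-d+2\big)\kappa^{2d-2}/\alpha,$$

which implies the stated bound.

We have not determined the exact base of the exponential for $m+1<n<2m-1$, where it lies between $K$ and $\kappa$, or for randomized rules.

## 4. A GLOBAL ESTIMATE OF $r^*$

Let $n>m$, and form $B$ by (1.1) from the indices discarded by a successful rule. Write $B^T=[U\,|\,V]$, where $U$ has $m$ columns. If the coordinates are permuted so that $G=[C\,|\,R]$, then

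$$U=\begin{bmatrix}C^{-1}\\0\end{bmatrix},\qquad V=\begin{bmatrix}-C^{-1}R\\I\end{bmatrix}.$$

Thus $GU=I$, the columns of $V$ form a basis of $N(G)$, and $\|V\|=\|C^{-1}G\|$. This proves (1.2).

Put $P=U^TQU$, $\Pi=V^TQU$ and $p=V^TQV$. For families $G(x)$ and $Q(x,y)$, the estimate conjectured in [3] has the form

$$(4.1)\qquad r^*=\max\Big\{0,\ \sup_{x,y}\max_{1\le i\le m}\Big[-P_{ii}+\sum_{j\ne i}|P_{ij}|+\hat M\Big]\Big\}.$$

The correction $\hat M$ is left unspecified there. We take $\hat M=\|\Pi^Tp^{-1}\Pi\|$.

With the selection used in [3], (4.1) can be infinite. Indeed, for

$$Q=I,\qquad G=\begin{bmatrix}\varepsilon&1&0\\0&0&1\end{bmatrix},\qquad0<\varepsilon\le1,$$

we have $I\preceq GG^T\preceq2I$, but the term with $i=2$ equals $\varepsilon^{-2}(1+\varepsilon^2)^{-1}-1$.

**Theorem 4.1 (Global estimate)**

Let $n>m$, and suppose that for all $x,y$

(i) $\alpha I\preceq G(x)G(x)^T\preceq\beta I$;

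(ii) $Q(x,y)$ is symmetric, $\|Q(x,y)\|\le k_3$, and $(Q(x,y)s,s)\ge k_2\|s\|^2$ on $N(G(x))$, where $k_2>0$.

If $B(x)$ is formed by the rule of theorem 2.1, then it is uniformly bounded,

$$r^*\le(n-m+1)\,\sigma\,(\sqrt m\,k_3+k_3^2/k_2),$$

and for each $r>r^*$ the matrices $Q_r(x,y)$ are uniformly positive definite.

Conversely, let $m\ge2$ and $n\ge2m-1$. For every one-pass rule that succeeds on all of $\mathcal G$ there is a family satisfying (i), with $Q=I$, for which

$$r^*\ge\big((n-2m+3)\kappa^{2m-4}-2\big)/\alpha .$$

**Proof**

By corollary 2.3, $\|U\|^2\le(n-m+1)\sigma$, and (1.2) bounds $B$. The matrix $Vp^{-1}V^T$ does not depend on the choice of the basis $V$ of $N(G)$. An orthonormal basis shows that its norm is at most $1/k_2$. Hence $\hat M\le k_3^2\|U\|^2/k_2$. The absolute row sums of $P$ are at most $\sqrt m\,k_3\|U\|^2$. This gives the upper bound for $r^*$.

Next,

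$$BQ_rB^T=\begin{bmatrix}P+rI&\Pi^T\\\Pi&p\end{bmatrix},\qquad p\succeq k_2I .$$

By Gershgorin's theorem the Schur complement of $p$ is at least $(r-r^*)I$. Since $B$ and $p^{-1}\Pi$ are uniformly bounded, block elimination gives uniform positive definiteness.

For the converse, apply the construction of corollary 2.3 to the first $m-1$ coordinates and $n-1$ columns, and let the last column be $\sqrt\alpha\,e_m$. This gives a family with $\sup\|C^{-1}\|^2\ge(n-2m+3)\kappa^{2m-4}/\alpha$. For $Q=I$,

$$P=(CC^T)^{-1},\qquad\Pi^Tp^{-1}\Pi=P-(GG^T)^{-1}.$$

Thus $\hat M\ge\|C^{-1}\|^2-1/\alpha$. The term of (4.1) with $i=m$ is $\hat M-1/\alpha$, and the theorem follows.

The exponential size of (4.1) comes from the one-pass selection. An orthogonal splitting along $N(G)$ shows that every $r>(k_3+k_3^2/k_2)/\alpha$ already makes $Q_r$ positive definite.

As a numerical illustration take $m=20$, $n=1000$, and singular values in $[1,2]$. If the whole matrix is available, (1.3) gives a basis with $\|C^{-1}\|_F<141$. By corollary 2.3, the best guarantee of a deterministic one-pass rule lies between $1.87\cdot10^7$ and $1.90\cdot10^7$.
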